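\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\e}{\mathrm{e}}

\title{Using One Monotone Function To Prove Contraction of\\
Switched Systems With Non-Contracting Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of Baum, Liu, Qin, and
Stursberg for contraction of switched systems whose modes may all be
non-contracting. The criterion assumes a separating family of seminorms with
invariant kernels, matrix inequalities for the flow and for the switches, and
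bounds on the average dwell and leave times for each seminorm. It is shown that
a single weighted sum of squared seminorms of the difference of two solutions
never increases, and contraction is read off from this fact. No variational
system and no earlier stability theorem are used. Contraction is global if the
inequalities hold on the whole state space. If they hold on a bounded set, it is
obtained for any connected set of initial states whose solutions stay in that
set. The original statement needs two corrections: the offset in the leave-time
definition must be allowed to be non-positive, and one minimum must be a maximum.
A counterexample shows that the second correction cannot be avoided.
\end{abstract}

\section{Introduction}

In a contracting system, the distance between any two solutions decays
exponentially. This makes contraction a convenient route to results on
equilibria, entrainment, and synchronization \citep{sontag,jafarpour}. For a
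switched system, the property depends on the timing of the switches as well as
on the individual modes.

Timing conditions based on the average dwell time go back to \citet{hm}.
Mode-dependent versions are due to \citet{zhao}, and reverse versions, which
demand sufficiently frequent jumps, to \citet{hlt}. Regarding contraction,
\citet{lu} assign a norm to each mode and accumulate the growth caused by flows
and switches, while \citet{yin} treat mixtures of contracting and
non-contracting modes by average dwell and leave times. Recently, \citet{baum}
replaced the norm by a separating family of seminorms, so that a non-contracting
mode can still contribute decay in some directions. Their Theorem~2 is the
subject of the present paper. No proof of it other than the original one appears
to be available. (The precise differences from that proof are listed in Sec.~2.)

The proof given here compares two solutions directly and treats all subspaces
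and both types of modes at once. Its ingredients are classical. Passing from a
Jacobian inequality to a pair of solutions by the mean value theorem is
Demidovich's argument, see \citet{pavlov}. The accumulated exponent used as a
weight is the usual one of dwell-time analysis \citep{hm,lu}, and one inequality
covering both dwell and reverse dwell times occurs in \citet{hlt}. The criterion
itself belongs to \citet{baum}. The contribution is the shorter argument,
together with a statement that is correct: one timing bound in the original
theorem is too weak as printed, and it is replaced here by the bounds on which
the original proof actually relies.

Sec.~2 describes the problem and fixes the notation. Sec.~3 contains the theorem,
its proof, and a version for bounded sets. Sec.~4 revisits the original example
and gives the counterexample, and Sec.~5 concludes.

\section{Problem Description}

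Let $f_q:\R^n\to\R^n$, $q\in\mc M=\{1,\ldots,M\}$, be continuously
differentiable with Jacobians $A_q(x)$, and consider:
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad t\ge t_0 .
\end{equation}
The signal $\sigma:[t_0,\infty)\to\mc M$ is piecewise constant and
right-continuous. Its switching instants $t_1<t_2<\cdots$ have no finite
accumulation point. As in \citet{baum}, solutions are taken to exist for all
$t\ge t_0$. The norm $\|\cdot\|$ is Euclidean; another choice only changes the
constant $\alpha$ below.

\begin{definition}[\textbf{Uniform Contraction} \citep{yin}]
System \eqref{eq:sys} with the signal $\sigma$ is uniformly contracting if there
are $\alpha,c>0$ such that all pairs of solutions $x_a,x_b$ satisfy, for all
$t\ge t_0$:
\begin{equation}\label{eq:con}
\|x_a(t)-x_b(t)\|\le\alpha\,\e^{-c(t-t_0)}\|x_a(t_0)-x_b(t_0)\|.
\end{equation}
\end{definition}

In what follows, equation numbers with the prefix B refer to \citet{baum}. That
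work reaches \eqref{eq:con} in three stages. First, a lemma proves decay of the
variational system in one subspace. This involves a block expansion of the
Jacobian, separate recursions for the two types of modes, and the comparison
(B24) of each weight matrix with a projection. Second, the subspace estimates
are merged in a norm induced by the separating family. Third, an equivalence
theorem of \citet{yin} transfers the result from the variational system to
\eqref{eq:sys}.

Below, one use of the scalar mean value theorem replaces the variational system
and the equivalence theorem. One monotone function replaces the subspace lemma
and its recursions. The comparison (B24) and the induced norm are not needed,
because the weight matrices are summed before they are compared with anything,
and their sum is positive definite.

\subsection{Mathematical Preliminaries}

Let $\V_i\subseteq\R^n$, $i\in\mc I=\{1,\ldots,I\}$, be subspaces, and let
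$\Pi_i$ be the orthogonal projection onto $\V_i$.

\begin{definition}[\textbf{Separating Family} \citep{rudin}]
The seminorms $\|\Pi_i(\cdot)\|$, $i\in\mc I$, form a separating family if
$\bigcap_{i\in\mc I}\V_i^\perp=\{0\}$.
\end{definition}

\begin{definition}[\textbf{Infinitesimal Invariance} \citep{jafarpour}]
The subspace $\V_i^\perp$ is infinitesimally invariant if
$A_q(x)\V_i^\perp\subseteq\V_i^\perp$ for all $q\in\mc M$ and $x\in\R^n$.
\end{definition}

\section{Contraction Analysis Using One Monotone Function}

Let $N_q(s,t)$ be the number of indices $k\ge0$ with $t_k\in[s,t)$ and
$\sigma(t_k)=q$. Let $T_q(s,t)$ be the time spent in mode $q$ during $[s,t)$.

\begin{definition}[\textbf{Average Dwell and Leave Time} \citep{yin,baum}]
\label{def:time}
Mode $q$ has the average dwell time $\underline\tau_q>0$, respectively the
average leave time $\overline\tau_q>0$, if there is a real constant
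$\underline N_q$, respectively $\overline N_q$, such that for all $t>s\ge t_0$:
\begin{equation}\label{eq:count}
N_q(s,t)\le\underline N_q+\frac{T_q(s,t)}{\underline\tau_q},
\qquad\text{respectively}\qquad
N_q(s,t)\ge\overline N_q+\frac{T_q(s,t)}{\overline\tau_q}.
\end{equation}
\end{definition}

For each $i\in\mc I$, fix a partition $\mc M=\mc S_i\cup\mc U_i$ and constants
$\beta_{\mc S,i}>1>\beta_{\mc U,i}>0$ and $\eta_{\mc S,i},\eta_{\mc U,i}>0$.
In \citet{baum}, $\mc S_i$ consists of the modes that are semi-contracting for
the $i$-th subspace, but any partition is admitted here. The two types of modes
are given a common notation:
\[
(a_{q,i},\,b_{q,i},\,\tau_{q,i},\,\nu_{q,i}):=
\begin{cases}
(-2\eta_{\mc S,i},\ \ln\beta_{\mc S,i},\ \underline\tau_q,\ \underline N_q),
 & q\in\mc S_i,\\[2pt]
(\phantom{-}2\eta_{\mc U,i},\ \ln\beta_{\mc U,i},\ \overline\tau_q,\ \overline N_q),
 & q\in\mc U_i.
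\end{cases}
\]

\subsection{Contraction Analysis for the State Space $\R^n$}

\begin{theorem}\label{thm}
Let the seminorms $\|\Pi_i(\cdot)\|$ form a separating family with
infinitesimally invariant kernels $\V_i^\perp$, and let $\mc D\subseteq\R^n$.
Suppose that symmetric matrices $P_{q,i}\succeq0$ with
$\ker P_{q,i}=\V_i^\perp$ satisfy, for all $q\in\mc M$ and $i\in\mc I$:
\begin{align}
P_{p,i}&\preceq\e^{b_{q,i}}P_{q,i}
 &&\text{whenever $\sigma$ switches from $q$ to $p$},\label{eq:jump}\\
P_{q,i}A_q(x)\Pi_i+\Pi_iA_q(x)^TP_{q,i}&\preceq a_{q,i}P_{q,i}
 &&\text{for all }x\in\mc D.\label{eq:flow}
\end{align}
Suppose also that, for each $i\in\mc I$:
\begin{equation}\label{eq:time}
\underline\tau_q>\frac{\ln\beta_{\mc S,i}}{2\eta_{\mc S,i}}
\ \text{ if }q\in\mc S_i,
\qquad
\overline\tau_q<-\frac{\ln\beta_{\mc U,i}}{2\eta_{\mc U,i}}
\ \text{ if }q\in\mc U_i .
\end{equation}
Then there are $\alpha\ge1$ and $c>0$ such that any two solutions satisfy
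\eqref{eq:con} for as long as the segment joining them has remained in $\mc D$.
In particular, if $\mc D=\R^n$, then \eqref{eq:sys} is uniformly contracting.
\end{theorem}

\begin{proof}
Put $z:=x_a-x_b$, $N_q:=N_q(t_0,t)$, and $T_q:=T_q(t_0,t)$, and let $E_q$ be the
number of switches out of mode $q$ during $(t_0,t]$. Define:
\[
g_i(t):=\sum_{q\in\mc M}\bigl(a_{q,i}T_q+b_{q,i}E_q\bigr),
\qquad
W(t):=\sum_{i\in\mc I}\e^{-g_i(t)}\,z(t)^TP_{\sigma(t),i}\,z(t).
\]

\emph{$W$ does not increase.} Fix $i$. While mode $q$ is active, write
$P=P_{q,i}$. Since $A_q(x)$ maps $\V_i^\perp$ into $\V_i^\perp=\ker P$, one has
$PA_q(x)=PA_q(x)\Pi_i$. The mean value theorem for the scalar function
$\theta\mapsto z^TPf_q(x_b+\theta z)$ on $[0,1]$ thus gives a point $\xi$ on the
segment from $x_b$ to $x_a$ with:
\[
\frac{d}{dt}\,z^TPz=2z^TP\bigl(f_q(x_a)-f_q(x_b)\bigr)
=2z^TPA_q(\xi)\Pi_i z\le a_{q,i}\,z^TPz,
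\]
where the last step is \eqref{eq:flow}. As $\dot g_i=a_{q,i}$, the $i$-th term
of $W$ does not increase between switches. At a switch out of $q$, $z$ is
continuous and $g_i$ jumps by $b_{q,i}$, so by \eqref{eq:jump} the term does not
increase there either.

\emph{The weights grow exponentially.} In \eqref{eq:count}, $N_q$ is bounded
from above when $b_{q,i}>0$ and from below when $b_{q,i}<0$. In both cases,
$b_{q,i}N_q\le b_{q,i}(\nu_{q,i}+T_q/\tau_{q,i})$ for $t>t_0$. Moreover
$|E_q-N_q|\le1$, since every activation except the current one has ended. With
$\sum_qT_q=t-t_0$, this yields $g_i(t)\le K-2c(t-t_0)$ for all $t\ge t_0$, where:
\begin{equation}\label{eq:rate}
c:=-\frac12\max_{q,i}\Bigl(a_{q,i}+\frac{b_{q,i}}{\tau_{q,i}}\Bigr),
\qquad
K:=\max_i\sum_{q}|b_{q,i}|\,(1+|\nu_{q,i}|).
\end{equation}
Condition \eqref{eq:time} says exactly that $c>0$.

\emph{Conclusion.} For each $q$, the matrix $\sum_iP_{q,i}\succeq0$ has the
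kernel $\bigcap_i\V_i^\perp=\{0\}$. Hence the eigenvalues of these $M$ matrices
lie in an interval $[m_-,m_+]$ with $m_->0$. Since $g_i(t_0)=0$:
\[
m_-\,\e^{2c(t-t_0)-K}\,\|z(t)\|^2\le W(t)\le W(t_0)\le m_+\|z(t_0)\|^2 .
\]
This is \eqref{eq:con} with $\alpha=(\e^Km_+/m_-)^{1/2}$.
\end{proof}

\begin{remark}[Relation to the original statement]\label{rem}
Conditions \eqref{eq:jump} and \eqref{eq:flow} are (B23) and (B25)--(B26), and
\eqref{eq:time} is (B27)--(B28) for each subspace. Theorem~2 of \citet{baum}
differs from Theorem~\ref{thm} in three respects.

(a) \emph{The timing bounds.} In place of \eqref{eq:time}, it assumes the bounds
(B60) and (B61):
\begin{equation}\label{eq:printed}
\underline\tau_q>\frac{\max_j\ln\beta_{\mc S,j}}{2\min_j\eta_{\mc S,j}}
\ \text{ if }q\in\mc S_i,
\qquad
\overline\tau_q<-\frac{\max_j\ln\beta_{\mc U,j}}{2\min_j\eta_{\mc U,j}}
\ \text{ if }q\in\mc U_i .
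\end{equation}
The original proof uses them only to infer \eqref{eq:time}. For the first bound
this inference is valid. For the second it is valid if the $\eta_{\mc U,j}$ are
all equal, as in the original example. In general it becomes valid once
$\min_j\eta_{\mc U,j}$ is replaced by $\max_j\eta_{\mc U,j}$, because
$-\ln\beta_{\mc U,i}\ge-\max_j\ln\beta_{\mc U,j}>0$. Thus Theorem~\ref{thm}
contains the corrected statement. Without the correction the statement is false,
as Sec.~4 shows.

(b) \emph{The offset $\overline N_q$.} The original definition asks for
$\overline N_q>0$. No signal satisfies this, since $N_q(s,t)=0$ on an interval
containing no $t_k$. Taken literally, the original hypotheses can therefore hold
only if all $\mc U_i$ are empty, and Theorem~\ref{thm} covers that case.
Def.~\ref{def:time} admits every real offset, so that leave times exist for the
intended signals, such as periodic ones.

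(c) \emph{The set $\mc D$.} The original subspace lemma assumes that the state
stays in a bounded set $\mc D$, whereas the theorem concerns all initial states.
Admitting all initial states forces $\mc D=\R^n$, which is treated above. For a
bounded convex $\mc D$, Theorem~\ref{thm} applies to all solutions that stay in
$\mc D$. Bounded sets that are not convex are treated next.
\end{remark}

\subsection{Contraction Analysis for a Bounded Set $\mc D$}

The following supplement is needed only if $\mc D$ is not convex. It follows
from Theorem~\ref{thm} by a standard chaining argument.

\begin{corollary}\label{cor}
Let the hypotheses of Theorem~\ref{thm} hold with a bounded set $\mc D$. Let
$\mc X_0$ be a connected set of initial states whose solutions stay in $\mc D$.
Then there are $\alpha,c>0$ such that \eqref{eq:con} holds for all $t\ge t_0$
and all pairs of solutions starting in $\mc X_0$.
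\end{corollary}

\begin{proof}
The strict inequalities \eqref{eq:time} persist if all $a_{q,i}$ are raised by a
small $\varepsilon>0$. As $P_{q,i}$ and $\Pi_i$ have the same kernel, there is
$\kappa$ with
$2v^TP_{q,i}B\Pi_iv\le\kappa\|B\|\,v^TP_{q,i}v$ for all vectors $v$ and matrices
$B$. The $A_q$ are uniformly continuous on bounded sets. Hence, for some
$\delta>0$, \eqref{eq:flow} holds with $a_{q,i}+\varepsilon$ on the union
$\mc D_\delta$ of the closed balls of radius $\delta$ centered in $\mc D$.
Let $\alpha,c$ be given by Theorem~\ref{thm} for $\mc D_\delta$, and put
$r:=\delta/(2\alpha)$.

Consider two solutions starting in $\mc X_0$ at a distance of at most $r$. As
long as their distance is at most $\delta$, the segment joining them lies in
$\mc D_\delta$, and \eqref{eq:con} bounds the distance by $\delta/2$. By
continuity the distance never reaches $\delta$, so \eqref{eq:con} holds for all
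$t\ge t_0$.

Now cover the bounded set $\mc X_0$ by $L$ open balls of diameter $r$. Since
$\mc X_0$ is connected, any two of its points are linked by a chain of distinct
balls in which consecutive ones meet within $\mc X_0$. They are thus joined
within $\mc X_0$ by at most $L$ steps of length at most $r$. If
$\|z(t_0)\|>r$, the triangle inequality gives
$\|z(t)\|\le L\alpha r\,\e^{-c(t-t_0)}\le L\alpha\,\e^{-c(t-t_0)}\|z(t_0)\|$.
So \eqref{eq:con} holds for all pairs, with $L\alpha$ in place of $\alpha$.
\end{proof}

Connectedness cannot simply be dropped. The single mode $\dot x=x-x^3$ satisfies
the other hypotheses with $\mc D=\mc X_0=\{-1,1\}$, but both points are
equilibria.

\section{Numerical Examples}

Both examples have $n=M=I=2$. The subspace $\V_i$ is the $i$-th coordinate axis,
$\mc S_i=\{i\}$, and $\mc U_i$ contains the other mode. For a parameter $b>0$,
let $P_{i,i}=\Pi_i$, $P_{q,i}=\e^b\Pi_i$ for $q\ne i$, and
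$\beta_{\mc S,i}=1/\beta_{\mc U,i}=\e^b$. Then \eqref{eq:jump} holds with
equality. The modes alternate, each staying active for a time $\tau$, so that
\eqref{eq:count} holds with $\underline\tau_q=\overline\tau_q=\tau$,
$\underline N_q=1$, and $\overline N_q=-1$. All Jacobians are diagonal, which
gives the required invariance.

The first example is that of \citet{baum}. In the orthonormal coordinates
$u=(x_1+x_2)/\sqrt2$ and $v=(x_1-x_2)/\sqrt2$, its modes are:
\[
f_1=\begin{bmatrix}-2u-0.2\cos(0.1u)\\ 0.5v-0.7\cos(0.1v)\end{bmatrix},
\qquad
f_2=\begin{bmatrix}0.5u+0.7\cos(0.1u)\\ -2v+0.2\cos(0.1v)\end{bmatrix}.
\]
Neither mode is contracting. Condition \eqref{eq:flow} holds on $\R^2$ with
$\eta_{\mc S,i}=1.98$ and $\eta_{\mc U,i}=0.57$. For $b=2.55\,\tau$, every term
$a_{q,i}+b_{q,i}/\tau$ in \eqref{eq:rate} equals $-1.41$. Theorem~\ref{thm}
therefore gives uniform contraction with the rate $c=0.705$ for every $\tau>0$.

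The second example shows that \eqref{eq:printed} is not sufficient. Take
$\tau=1$, $b=4$, and:
\[
f_1(x)=\begin{bmatrix}-3x_1\\ 4\sin x_2\end{bmatrix},
\qquad
f_2(x)=\begin{bmatrix}\sin x_1\\ -3x_2\end{bmatrix}.
\]
Condition \eqref{eq:flow} holds on $\R^2$ with
$\eta_{\mc S,1}=\eta_{\mc S,2}=3$, $\eta_{\mc U,1}=1$, and $\eta_{\mc U,2}=4$,
and (B24) holds with the constants $1$ and $\e^4$. The bounds
\eqref{eq:printed} read $1>2/3$ and $1<2$, so both are met. However, the map
that advances $x_2$ by one period fixes $0$ and has the derivative
$\e^{4-3}=\e$ there. Its $k$-th iterate has the derivative $\e^k$ at $0$, while
\eqref{eq:con} would bound this derivative by $\alpha$. Hence the system is not
uniformly contracting, even on the bounded, convex, forward invariant set
$[-\pi,\pi]^2$. In agreement with this, \eqref{eq:time} fails for $i=2$, where
it requires $1<1/2$.

\section{Conclusion}

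With its leave-time hypotheses corrected, the seminorm criterion of
\citet{baum} follows from the monotonicity of one function of the difference of
two solutions. The argument needs only the mean value theorem and a count of the
switches, and it gives explicit constants when the segment between the solutions
stays in the set where the matrix inequalities hold. Invariance of the kernels
under all modes is still assumed. It enters only through the identity
$P_{q,i}A_q=P_{q,i}A_q\Pi_i$, which is the step that an extension to
approximately invariant kernels would have to replace.

\end{document}
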